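# A Square-Root Law for Inference from Egocentrically Sampled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network surveys usually interview only a fraction $p$ of the population, and general-purpose corrections for the missing links rely on a model of link formation. We show that downstream inference needs no such model, and that a small sample can be as informative as a census. Let $N$ be the population size and $\Delta$ the order of the degrees. We consider generalized method of moments (GMM) estimation with smooth network statistics, including degree, Katz–Bonacich and eigenvector centrality and the linear-in-means model. Provided $p\Delta$ exceeds a constant times $\log^2N$, our estimator differs from the complete-data estimator by $O_P((Np^2\Delta)^{-1/2})$, and the bias of its moments is exponentially small. When $p^2\Delta\to\infty$, it has the complete-data limit distribution. When $p^2\Delta\to0$, a matching minimax lower bound shows that no estimator of a centrality coefficient is uniformly root-$N$ consistent. The construction combines complex-valued survey weights with a correction computed from the links between sampled and unsampled individuals.

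## 1 Introduction

Many empirical studies relate individual outcomes to network position or to the behavior of peers (Banerjee et al., 2013; Cai, de Janvry and Sadoulet, 2015). The network is often measured by egocentric sampling: some individuals report all their links, and links between two unsampled individuals are missed. Treating the observed network as complete biases the estimates (Chandrasekhar and Lewis, 2011).

Sun and Zhang (2026) impute the missing links nonparametrically and prove that downstream GMM estimators are consistent. They assume a dense network, conditionally independent links, a smooth graphon, and a pseudo-distance that reveals latent characteristics. The imputation leaves a smoothing bias that need not shrink as networks are added, and they leave downstream inference as an open problem.

We solve this problem for a broad class of network statistics and determine how many individuals must be interviewed. The population has $N$ individuals, in one network or in many, with degrees of order $\Delta$. Each is sampled with known probability at least $p$, where $p\Delta\ge C_0\log^2N$. The cost of sampling is governed by
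$$\rho=\frac{1}{\sqrt{Np^2\Delta}}.$$

First, we estimate complete-data moments with error $O(\rho)$ and bias $O(e^{-c\sqrt{p\Delta}})$. These bounds hold conditionally on the network. Links may therefore be sparse, clustered, or formed strategically. The estimator has no bandwidth.

Second, the resulting GMM estimator is within $O_P(\rho)$ of the one a census would produce. If $p\gg\Delta^{-1/2}$, the difference is $o_P(N^{-1/2})$. In a single dense network, it is thus enough to interview slightly more than $\sqrt N$ individuals. With many networks, ordinary clustered standard errors remain valid at the boundary $p\asymp\Delta^{-1/2}$.

Third, this threshold cannot be improved. In a regression on degree centrality, the minimax mean squared error of the coefficient vector has exact order
$$\frac1N\left(1+\frac1{p^2\Delta}\right).$$

The main technical difficulty is that weighting by a small sample is not a small perturbation of the adjacency matrix, while statistics such as eigenvector centrality depend on paths of every length. We overcome it with weights under which holomorphic functions of the sample become martingales.

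**Related literature.** Chandrasekhar and Lewis (2011), Breza et al. (2020), and Boucher and Houndetoungan (2020) reconstruct networks from formation models. Chandrasekhar and Lewis also give model-free corrections for particular regressions, based on restricting attention to sampled individuals. A recent paper on binary choice games (arXiv:2612.07787) also uses samples larger than the square root of the network size, together with an estimated link-formation model. Hsieh et al. (2024), Marray (2025), and Sakamoto and Shimizu (2025) avoid formation models in studying network-level statistics or randomized treatments. Cai (2022) studies centrality regressions with independent link errors.

Design-based estimation of graph totals goes back at least to Frank (1977). The closest result to ours is that of Klusowski and Wu (2018). They estimate counts of fixed subgraphs from egocentric samples, using signed weights to cancel the leading variance term. For the number of edges, their minimax theorem gives exactly the rate $\rho$, and identity (2.2) below describes their estimator. Subgraph counts are polynomials in the links. Our contribution is to attain this rate for nonlinear and implicitly defined statistics, to derive inference from it, and to prove a lower bound for structural coefficients.

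Removing bias with complex-valued noise is an idea of Stefanski (1989) for Gaussian measurement error. Our correction term is a one-step correction in the sense of Newey (1994) and Chernozhukov et al. (2018). The proofs use standard decoupling (de la Peña and Giné, 1999) and the martingale John–Nirenberg argument (Garsia, 1973).

Section 2 presents the method. Section 3 analyzes the estimated moments. Section 4 treats downstream estimation and the lower bound, and Section 5 concludes. Proofs are in the appendices.

## 2 Method

We write $|\cdot|$ for the Euclidean norm of an individual's vector and $\|x\|_\infty=\max_i|x_i|$. For stacked vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm. A prime denotes transposition without conjugation, and $\mathrm dg$ is the Jacobian of $g$.

### 2.1 Network statistics

Let $A\in\{0,1\}^{N\times N}$ be symmetric with zero diagonal, where $N\ge3$. Several networks are represented by a block-diagonal $A$. We consider statistics $u_i\in\mathbb R^q$ satisfying
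$$u_i=\sum_{j=1}^NK_{ij}\,g_j(u_j),\qquad i=1,\dots,N.\tag{2.1}$$
Each $K_{ij}=K_{ji}$ is a real diagonal $q\times q$ matrix that is known once $A_{ij}$ is known. The functions $g_j$ are known and may depend on observed attributes. Our first target is an average
$$\theta=\frac1N\sum_{i=1}^N\psi_i(u_i)$$
of known scalar functions, such as one coordinate of a GMM moment.

**Example 1 (Degrees and peer averages).** Let $K_{ij}=A_{ij}I_q/\Delta$, and let each coordinate of $g_j$ depend only on earlier coordinates of $u_j$. Taking $g_j=1$ gives degree centrality. For the linear-in-means model with outcome $Y$, covariate $W$, and row-normalized adjacency matrix $G$, take
$$g_j(u)=\big(1,\ Y_j,\ W_j,\ u^{(3)}/u^{(1)}\big)'.$$
Dividing the last three coordinates of $u_i$ by the first gives $(GY)_i$, $(GW)_i$, and $(G^2W)_i$. This covers the instrumental-variable moments of Bramoullé, Djebbari and Fortin (2009).

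**Example 2 (Katz–Bonacich centrality).** Take $K_{ij}=A_{ij}/\Delta$ and $g_j(u)=1+\beta u$ with $\beta\ge0$. The centrality of $i$ is $1+\beta u_i$.

**Example 3 (Eigenvector centrality).** In a network $A_m$ of size $N_m\ge\Delta$, let $\mu_1\ge\mu_2$ be the two largest eigenvalues of $A_m/\Delta$. Let $\phi\ge0$ be the leading eigenvector, with $\|\phi\|^2=N_m$. For $i,j$ in this network, take
$$K_{ij}=\operatorname{diag}\left(\frac{A_{ij}}\Delta,\frac1{N_m}\right),\qquad g_j(u)=\left(\frac{u^{(1)}}{\sqrt{u^{(2)}}},\ (u^{(1)})^2\right)'.$$
Then $u_i=(\mu_1\phi_i,\mu_1^2)'$ solves (2.1).

### 2.2 Data

As in Sun and Zhang (2026), outcomes and covariates are observed for everyone. Let $D_i$ indicate that $i$ is sampled. The link $A_{ij}$ is observed if $D_i=1$ or $D_j=1$.

**Assumption 1 (Sampling).** Given the network and all attributes, the $D_i$ are independent Bernoulli variables with known probabilities $p_i\ge p>0$.

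### 2.3 Estimation

Consider first the number of links. Sun and Zhang's two-way fixed-effects imputation is a row average plus a column average minus a block average. If their kernel is replaced by equal weights and the result is summed over all pairs, it takes the form
$$\sum_{i,j}A_{ij}(w_i+w_j-w_iw_j)=\sum_{i,j}A_{ij}-\sum_{i,j}A_{ij}(w_i-1)(w_j-1),\tag{2.2}$$
where $w_i=0$ for unsampled individuals. With $w_i=D_i/p_i$, the error has mean zero and contains no term linear in the weights. This holds for every graph. Our estimator extends both properties to (2.1).

#### 2.3.1 Weights that remove nonlinear bias

Inverse-probability weights bias nonlinear statistics because their higher moments differ from one. Complex weights can have every moment equal to one. If $p_i=1$, set $w_i=1$. Otherwise, put $\kappa_i=p_i/(2-p_i)$, independently draw an angle $\vartheta_i\in[0,2\pi)$ with density
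$$\frac1{2\pi p_i}\left\{\frac{1-\kappa_i^2}{1-2\kappa_i\cos\vartheta+\kappa_i^2}-(1-p_i)\right\},\tag{2.3}$$
and set $w_i=D_i\,\kappa_i^{-1}e^{\sqrt{-1}\,\vartheta_i}$.

**Lemma 1.** *The function (2.3) is a probability density. Moreover, $\mathbb Ew_i^k=1$ for every integer $k\ge1$, $\mathbb E|w_i|\le2$, and $|w_i-1|\le2/p$.*

#### 2.3.2 Correction for unsampled individuals

The survey reveals every link between an unsampled individual and the sample. We can therefore compute how a weighted moment would change if that individual received a small weight. The following linear system gives all these derivatives at once.

**Algorithm 1.**

1. Draw the weights $w_i$.
2. Impute the network statistics by solving
$$\hat u_i=\sum_jK_{ij}w_j\,g_j(\hat u_j).\tag{2.4}$$
3. Solve the linear system
$$\hat v_i=\sum_jK_{ij}w_j\left\{\nabla\psi_j(\hat u_j)+\mathrm dg_j(\hat u_j)'\hat v_j\right\}.\tag{2.5}$$
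4. Compute
$$\hat\theta=\frac1N\sum_{i=1}^N\left\{\psi_i(\hat u_i)+(1-w_i)\,\hat v_i'g_i(\hat u_i)\right\},\tag{2.6}$$
and report its real part.

Only observed links enter, because $K_{ij}$ is always multiplied by $w_j$. For the average degree, (2.6) reduces to (2.2) divided by $N\Delta$.

## 3 Theory for Estimated Moments

In this section the population is fixed, and probabilities refer to the weights.

**Assumption 2 (Regularity conditions).** For some $B\ge1$ and $\Delta\in[1,N]$:

1. **(Degrees)** $\|K_{ij}\|\le1/\Delta$ and $\sum_j\|K_{ij}\|\le B$.
2. **(Smoothness)** The functions $g_i$ and $\psi_i$ are holomorphic and bounded by $B$ on $\{x\in\mathbb C^q:|x-u_i|<1/B\}$.
3. **(Local uniqueness)** With $J=\operatorname{diag}(\mathrm dg_i(u_i))$, we have $\|(I-KJ)^{-1}\|\le B$.
4. **(Bounded influence)** The solution of $v_i=\sum_jK_{ij}\{\nabla\psi_j(u_j)+\mathrm dg_j(u_j)'v_j\}$ satisfies $\|v\|_\infty\le B$.

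All four conditions concern the complete data. The first excludes individuals with far more than $\Delta$ links. The second allows polynomials, logit and probit functions, and ratios with denominators bounded away from zero. The third says that (2.1) is well conditioned; it does not require a contraction. The fourth says that no individual has a disproportionate effect on $\theta$.

**Theorem 2 (Bias and error of the moments).** *There are positive constants $r\le1/B$, $c$, $C$, and $C_0$, depending only on $B$ and $q$, with the following property. Suppose Assumptions 1 and 2 hold and*
$$p\Delta\ge C_0\log^2N.\tag{3.1}$$
*Then there is an event $\mathcal E$, not depending on $\psi$, with $\mathbb P(\mathcal E^c)\le Ce^{-c\sqrt{p\Delta}}$. On $\mathcal E$, equation (2.4) has exactly one solution with $\|\hat u-u\|_\infty<r$, and the corresponding equation (2.5) has exactly one solution. For these solutions,*
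$$\big|\mathbb E[(\hat\theta-\theta)\mathbf 1_{\mathcal E}]\big|\le Ce^{-c\sqrt{p\Delta}},\qquad \mathbb E\big[|\hat\theta-\theta|^4\mathbf 1_{\mathcal E}\big]\le C\rho^4,$$
*and $\max_i\mathbb E[|\hat u_i-u_i|^4\mathbf 1_{\mathcal E}]\le C(p\Delta)^{-2}$.*

We call $\hat u$ the local solution and use it from now on. An ordinary sample average has error of order $(Np)^{-1/2}$, even if each respondent's $u_i$ is known exactly. The error in Theorem 2 is smaller by a factor $\sqrt{p\Delta}$. For $p$ bounded away from one, its order is optimal already for the average degree (Klusowski and Wu, 2018, Theorem 2).

If (2.4) has several roots, the researcher must select the local one. In our examples the selection is explicit.

**Proposition 3 (Examples continued).** *Suppose degrees are $O(\Delta)$, attributes are bounded, and $\psi_i$ satisfies Assumption 2(2).*

1. *In Example 1, Assumption 2 holds whenever $g_j$ satisfies the smoothness condition. For the linear-in-means model, it suffices that all degrees are of order $\Delta$. Forward substitution gives $\hat u$.*
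2. *In Example 2, Assumption 2 holds if $\beta$ and $\|u\|_\infty$ are bounded and $\beta\|A\|/\Delta$ is at most a constant less than one. Solving a linear system gives $\hat u$.*
3. *In Example 3, suppose $\mu_1$ and $\mu_1-\mu_2$ are bounded away from zero and $\|\phi\|_\infty$ is bounded. Then Assumption 2(1)–(3) holds, and (4) also holds if $N_m=O(\Delta)$. Take the eigenvalue $\hat\mu$ of $A_m\operatorname{diag}(w)/\Delta$ with the largest real part. Scale its eigenvector so that $\sum_jw_j\hat\phi_j^2=N_m$ and $\operatorname{Re}\sum_j\hat\phi_j>0$. Set $\hat u_i=(\hat\mu\hat\phi_i,\hat\mu^2)'$.*

*Under the conditions of Theorem 2, with $B$ large enough, each procedure returns the local solution with probability at least $1-Ce^{-c\sqrt{p\Delta}}$.*

## 4 Theory for Downstream Estimation

The population may now be random, and $N\to\infty$. Let $\psi_i(u_i,\alpha)$ be a real vector of moments, with $\alpha$ in a compact set $\mathcal A\subset\mathbb R^{d_\alpha}$. Write $\bar\psi(\alpha)=N^{-1}\sum_i\psi_i(u_i,\alpha)$. Let $\hat\psi(\alpha)$ be the real part of (2.6), computed for each coordinate with the same weights. Define
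$$\hat\alpha^{\rm CD}\in\arg\min_{\alpha\in\mathcal A}\bar\psi(\alpha)'\Sigma_N\bar\psi(\alpha),\qquad \hat\alpha\in\arg\min_{\alpha\in\mathcal A}\hat\psi(\alpha)'\Sigma_N\hat\psi(\alpha).$$

### 4.1 Equivalence with complete data

**Assumption 3 (GMM).**

1. **(Regularity)** With probability tending to one, the following holds for fixed $B$ and $q$. Each coordinate of $\psi_i(\cdot,\alpha)$ satisfies Assumption 2 for all complex $\alpha$ within $1/B$ of $\mathcal A$, and is jointly holomorphic in its two arguments.
2. **(Identification)** $\sup_{\alpha\in\mathcal A}|\bar\psi(\alpha)-\psi_0(\alpha)|\to_p0$, where $\psi_0$ is continuous and vanishes only at an interior point $\alpha_0$. Also $\mathrm d\bar\psi(\alpha_0)\to_p\Gamma$, which has full column rank.
3. **(Weighting)** $\Sigma_N\to_p\Sigma$, which is positive definite.

**Theorem 4 (Equivalence with a census).** *Under Assumptions 1 and 3 and condition (3.1),*
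$$\hat\alpha-\hat\alpha^{\rm CD}=O_P(\rho).$$
*Hence, if $\sqrt\nu(\hat\alpha^{\rm CD}-\alpha_0)\to_d\mathcal N(0,V)$ for a sequence $\nu$ with $\nu\rho^2\to0$, then*
$$\sqrt\nu(\hat\alpha-\alpha_0)\to_d\mathcal N(0,V).$$
*In addition, put $\hat\psi_i=\operatorname{Re}\psi_i(\hat u_i,\hat\alpha)$. The matrices $\mathrm d\hat\psi(\hat\alpha)$ and $N^{-1}\sum_i\hat\psi_i\hat\psi_i'$ differ from their complete-data counterparts by $o_P(1)$.*

With independent outcome errors, the usual rate is $\nu=N$, and the condition becomes $p^2\Delta\to\infty$. This implies (3.1) whenever $\Delta\ge\log^4N$. Heteroskedasticity-robust confidence intervals then have the same asymptotic coverage and length as with a census.

### 4.2 Inference with many networks

Suppose there are $M$ networks of equal size $N/M\ge\Delta$, and $K$ is block diagonal across them. Let $t_m(\alpha)$ be the complete-data average of the moments in network $m$, and let $\hat t_m(\alpha)$ be its estimate. With $\hat\Gamma=\mathrm d\hat\psi(\hat\alpha)$ and $\hat L=(\hat\Gamma'\Sigma_N\hat\Gamma)^{-1}\hat\Gamma'\Sigma_N$, define the usual clustered variance
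$$\hat V=\hat L\left(\frac1{M^2}\sum_{m=1}^M\hat t_m(\hat\alpha)\hat t_m(\hat\alpha)'\right)\hat L'.$$

**Theorem 5 (Clustered inference).** *Maintain Assumptions 1 and 3 and condition (3.1), with Assumption 3(1) holding almost surely. Suppose the networks, with their attributes and samples, are i.i.d. and $M\to\infty$. Suppose that, for a sequence $\sigma>0$,*
$$\mathbb Et_m(\alpha_0)=0,\qquad \operatorname{Var}(t_m(\alpha_0))\succeq\sigma^2I,\qquad \mathbb E|t_m(\alpha_0)|^4\le B\sigma^4.$$
*If $M\rho^2=O(\sigma^2)$, then $\hat V^{-1/2}(\hat\alpha-\alpha_0)\to_d\mathcal N(0,I)$.*

Here the sampling noise need not be negligible, because clustering accounts for it. With independent outcome errors, $\sigma^2\asymp M/N$, and it suffices that $p^2\Delta$ stays bounded away from zero.

Sun and Zhang (2026) study dense networks with $n$ respondents each and network-level shocks. In that regime $\sigma\asymp1$ and $M\rho^2\asymp n^{-2}$. Theorems 4 and 5 then apply as soon as $n\ge C\log^2N$. By comparison, their bias bound justifies centered inference only when $\sqrt M\,h^2\to0$, where $h$ is the imputation bandwidth.

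### 4.3 The threshold is sharp

A lower bound for a network moment does not imply one for a coefficient. Outcomes carry information about missing links, and an estimator could use other moments. We therefore prove the lower bound directly in a regression model.

Let $\phi_i=\Delta^{-1}\sum_jA_{ij}$. Given $A$, let the outcomes be independent with
$$Y_i\sim\operatorname{Bernoulli}(\alpha_C+\alpha_1\phi_i),\qquad \alpha\in\mathcal A=[0.24,0.26]\times[0.49,0.51].$$
Let $\mathcal G$ contain the graphs for which all $\phi_i$ lie in $[1/4,3/4]$ and have empirical variance at least $1/100$. On this class, complete-data least squares has mean squared error $O(1/N)$.

**Theorem 6 (Minimax rate).** *Suppose $p_i=p\le1/2$ and (3.1) holds with a large enough absolute constant. To avoid rounding, let $1/p$, $p\Delta$, and $N/(2\Delta)$ be integers. Then*
$$\inf_{\tilde\alpha}\ \sup_{A\in\mathcal G,\ \alpha\in\mathcal A}\mathbb E|\tilde\alpha-\alpha|^2\ \asymp\ \frac1N+\frac1{Np^2\Delta},$$
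*where the infimum is over all estimators using the sample, the observed links, and all outcomes. For the slope alone,*
$$\inf_{\tilde\alpha_1}\ \sup_{A\in\mathcal G,\ \alpha\in\mathcal A}\mathbb E(\tilde\alpha_1-\alpha_1)^2\ \ge\ \frac cN\min\left\{\frac1{p^2\Delta},\ p\Delta\right\}.$$

Thus the effect of centrality cannot be estimated uniformly at the root-$N$ rate when $p^2\Delta\to0$.

## 5 Conclusion

For smooth network statistics, a known egocentric sampling design can take the place of a link-formation model. A sampling fraction well above $\Delta^{-1/2}$ reproduces complete-data inference. A fraction well below it cannot do so uniformly over networks.

The results require bounded attributes, analytic moments, and condition (3.1). They do not recover individual links, and they do not cover bounded-degree networks, clustering coefficients, or shortest paths. We have not optimized the constants or studied finite-sample performance.

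## Appendix A. Proofs for Estimated Moments

Constants $c,C$ may change between lines. They depend only on $B$ and $q$, and $C_0$ is chosen last. Under (3.1), $1/p\le\Delta\le N$. Any fixed power of $N$ multiplying $e^{-c\sqrt{p\Delta}}$ can therefore be absorbed by decreasing $c$ and increasing $C_0$.

**Proof of Lemma 1.** The fraction inside the braces in (2.3) is the Poisson kernel $1+2\sum_{k\ge1}\kappa_i^k\cos k\vartheta$. Its minimum is $(1-\kappa_i)/(1+\kappa_i)=1-p_i$. Thus (2.3) is nonnegative and integrates to one, and $\mathbb Ee^{\sqrt{-1}k\vartheta_i}=\kappa_i^k/p_i$ for $k\ge1$. This gives $\mathbb Ew_i^k=1$. Finally, $\mathbb E|w_i|=2-p_i$ and $|w_i|+1\le2/p_i$. ∎

Put $\xi_i=w_i-1$. The binomial theorem gives $\mathbb E\xi_i^k=0$ for $k\ge1$. Expanding in a power series,
$$\mathbb Eh(\xi_i)=h(0)\quad\text{for every $h$ holomorphic on }\{|t|<3/p\}.\tag{A.1}$$
Also $\mathbb E|\xi_i|\le3$, $\mathbb E|\xi_i|^2\le6/p$, and $\mathbb E|\xi_i|^4\le24/p^3$.

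Let $z^k=(\xi_1,\dots,\xi_k,0,\dots,0)$ and $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$, and let $e_k$ be the $k$th unit vector. For $z\in\mathbb C^N$, put $\lambda_j=(1+|z_j|)^{1/2}$. Let $Z$ and $\Lambda$ be block diagonal with blocks $z_jI_q$ and $\lambda_jI_q$.

In the next three lemmas, $K$ satisfies Assumption 2(1), and $J,H$ are nonrandom block-diagonal matrices with
$$\|J\|,\ \|H\|,\ \|(I-KJ)^{-1}\|\le B.\tag{A.2}$$
Define
$$\ell(z)=\max_i\sum_j\|K_{ij}\|\lambda_j^2,\qquad Q(z)=\Lambda KZHK\Lambda.$$
Schur's test with test vector $(\lambda_j)$, and the bound $\|K_{ij}\|\le1/\Delta$, give
$$\|\Lambda K\Lambda\|\le\ell(z),\qquad \|K_{i\cdot}\Lambda\|^2=\|\Lambda K_{\cdot i}\|^2\le\ell(z)/\Delta.\tag{A.3}$$

**Lemma A.1.** *There is $\varepsilon>0$, depending only on $B$, with the following property. Call $z$ regular if $\ell(z)<20B$ and $\|Q(z)\|<\varepsilon$. Suppose $z$ is regular and $U$ is block diagonal with $\|U_j-J_j-z_jH_j\|\le\varepsilon\lambda_j^2$. Then $I-KU$ is invertible, and $R=(I-KU)^{-1}K$ satisfies*
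$$\|\Lambda R\Lambda\|\le C,\qquad \|\Lambda R_{\cdot k}\|^2\le\frac C\Delta,\qquad \sum_j\|R_{ij}\|^2\lambda_j^2\le\frac C\Delta,\qquad \|R_{ik}\|\le\frac C\Delta.$$

**Proof.** Write $\|T\|_*=\|\Lambda T\Lambda^{-1}\|$. Put $\Phi=(I-KJ)^{-1}$ and $\tilde\Phi=I+J\Phi K$. Then $\Phi=I+KJ\Phi$ and $\Phi K=K\tilde\Phi$. Since $\|\Lambda^{-1}\|\le1$, (A.3) bounds both $\|\Phi\|_*$ and $\|\Lambda^{-1}\tilde\Phi\Lambda\|$ by $C$.

Let $E=\Phi KZH$. Because $\|\Lambda^{-1}ZH\Lambda^{-1}\|\le B$, we have $\|E\|_*\le C$. Moreover,
$$\Lambda E^2\Lambda^{-1}=(\Lambda\Phi\Lambda^{-1})\,Q(z)\,(\Lambda^{-1}\tilde\Phi\Lambda)\,(\Lambda^{-1}ZH\Lambda^{-1}),$$
so $\|E^2\|_*\le C\varepsilon$. For small $\varepsilon$, the matrix
$$(I-KJ-KZH)^{-1}=(I+E)(I-E^2)^{-1}\Phi$$
therefore exists and has bounded $\|\cdot\|_*$ norm. Since $\|K(U-J-ZH)\|_*\le20B\varepsilon$, a Neumann series gives $\|(I-KU)^{-1}\|_*\le C$.

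The first two bounds now follow from (A.3). The last two follow from
$$R_{i\cdot}=K_{i\cdot}+(K_{i\cdot}\Lambda)(\Lambda^{-1}U\Lambda^{-1})\Lambda R$$
and $\sum_j\|R_{ij}\|^2\lambda_j^2\le q\|R_{i\cdot}\Lambda\|^2$. ∎

**Lemma A.2.** *Fix $\varepsilon>0$, and let the constants also depend on $\varepsilon$. Under (3.1), for each $k$,*
$$\mathbb P\big(\ell(z^k)\ge10B\ \text{ or }\ \|Q(z^k)\|\ge\varepsilon/2\big)\le CN^3e^{-cp\Delta}.$$

**Proof.** Write $z=z^k$. Each sum in $\ell(z)$ has mean at most $4B$ and independent terms in $[0,3/(p\Delta)]$. Chernoff's bound gives $\mathbb P(\ell(z)\ge10B)\le Ne^{-cp\Delta}$.

The $(i,l)$ block of $Q(z)$ is $\sum_j\lambda_iK_{ij}z_jH_jK_{jl}\lambda_l$. Let $Q^\circ$ retain only terms with $i,j,l$ distinct. Deleting the diagonal blocks of $K$ changes $\Lambda K\Lambda$ by at most $3/(p\Delta)$ in norm. The remaining terms with $i=l$ form a block-diagonal matrix of norm at most $3B\ell(z)/(p\Delta)$. Hence $\|Q-Q^\circ\|\le C/(p\Delta)$ when $\ell(z)<10B$.

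Give each individual an independent uniform color $\pi_i\in\{1,2,3\}$. Let $P_a$ project onto the individuals of color $a$. Then $Q^\circ=27\,\mathbb E_\pi Q_\pi$, where
$$Q_\pi=\sum_{j:\pi_j=2}z_jX_j,\qquad X_j=(P_1\Lambda K_{\cdot j})H_j(K_{j\cdot}\Lambda P_3).$$
Fix $\pi$ and condition on the coordinates of colors 1 and 3. Let $\bar z$ be $z$ with its color-2 coordinates set to zero. Except with probability $Ne^{-cp\Delta}$, we have $\ell(\bar z)<10B$. Then (A.3), applied to $\bar z$, gives $\|X_j\|\le C/\Delta$ and
$$\Big\|\sum_jX_jX_j^*\Big\|\le\frac C\Delta\|P_1\Lambda K\|^2\le\frac C\Delta.$$
The same bound holds for $\sum_jX_j^*X_j$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For a sum of independent centered $d\times d$ matrices, each of norm at most $b$, whose two variance matrices have norm at most $s^2$, the probability that the norm exceeds $t$ is at most $2d\exp\{-t^2/(2s^2+2bt/3)\}$. Here $b,s^2\le C/(p\Delta)$. Thus $\mathbb P(\|Q_\pi\|>\varepsilon/100)\le CNe^{-cp\Delta}$ for each $\pi$.

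Since $\|Q_\pi\|\le C/p^2\le CN^2$ always,
$$\|Q^\circ\|\le0.27\varepsilon+CN^2\,\mathbb P_\pi(\|Q_\pi\|>\varepsilon/100).$$
By Markov's inequality, the last term exceeds $\varepsilon/10$ with probability at most $CN^3e^{-cp\Delta}$. ∎

**Lemma A.3.** *Let $a_j,b_j$ be $\mathbb C^q$-valued, holomorphic, and bounded by $B$ on $\{|y-x_j^0|<1/B\}$. Write $a(x)=(a_j(x_j))_j$, and similarly for $b$. Suppose $x^0=Ka(x^0)$, and that $J=\operatorname{diag}(\mathrm da_j(x_j^0))$ and $H=\operatorname{diag}(\mathrm db_j(x_j^0))$ satisfy (A.2). Consider*
$$x=K\{a(x)+Zb(x)\}.\tag{A.4}$$
*Under (3.1), there are a constant $r\le1/(2B)$, an open set $\mathcal O$ of regular points, a stopping time $\tau\le N$, and an event $\mathcal E$ such that:*

1. *For $z\in\mathcal O$, (A.4) has exactly one solution $x(z)$ with $\|x(z)-x^0\|_\infty<r$. It is holomorphic, $|\partial_kx_i|\le C/\Delta$, and Lemma A.1 applies to the Jacobian of $a+Zb$ at $x(z)$.*
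2. *On $\{\tau\ge k\}$, $z^{k-1}+te_k\in\mathcal O$ for all $|t|\le3/p$.*
3. *For each $i$, $\mathbb E\max_k|x_i(z^{k\wedge\tau})-x_i^0|^4\le C(p\Delta)^{-2}$.*
4. *$\tau=N$ on $\mathcal E$, and $\mathbb P(\mathcal E^c)\le Ce^{-c\sqrt{p\Delta}}$.*

**Proof.** *Step 1: The local solution.* By Cauchy's estimates, we can choose $r$ so that $\mathrm da_j$ and $\mathrm db_j$ are within $\varepsilon$ of $J_j$ and $H_j$ on the ball of radius $r$. For regular $z$, Lemma A.1 then applies to every average of Jacobians of $a+Zb$ over points with $\|x-x^0\|_\infty<r$.

The difference $y$ of two solutions in this ball satisfies $y=KUy$, with $U$ such an average. Hence $y=0$. Let $\mathcal O$ be the set of regular $z$ for which a solution in the ball exists. By the implicit function theorem, $\mathcal O$ is open, $x(z)$ is holomorphic, and $\partial_kx=R_{\cdot k}b_k(x_k)$. This proves part 1.

*Step 2: Changing two weights.* Call $z\in\mathcal O$ safe if
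$$\|z\|_\infty\le2/p,\qquad \ell(z)<10B,\qquad \|Q(z)\|<\varepsilon/2,\qquad \|x(z)-x^0\|_\infty\le r/2.$$
We claim that, for safe $z$,
$$\tilde z=z+se_l+te_k\in\mathcal O\quad\text{for all }k,l\text{ and }|s|,|t|\le3/p.\tag{A.5}$$

First, $\ell(\tilde z)\le\ell(z)+C/(p\Delta)<20B$. By (A.3), block rows and columns $k$ and $l$ of $Q(\tilde z)$ have norm at most $C/\sqrt{p\Delta}$. The remaining submatrix differs from that of $Q(z)$ by at most $C/(p\Delta)$. Thus $\tilde z$ is regular, as is every point of the segment from $z$ to $\tilde z$.

While this segment remains in $\mathcal O$, the solution is Lipschitz along it and moves by at most $C/(p\Delta)<r/4$. At a first point outside $\mathcal O$, it would have a limit solving (A.4) within $3r/4$ of $x^0$. That is a contradiction, which proves (A.5).

The origin is safe. Let $\tau$ be the first $k$ for which $z^k$ is not safe, and set $\tau=N$ if there is none. Let $\mathcal E$ be the event that all $z^k$ are safe. Part 2 follows from (A.5).

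*Step 3: Summing squared influences.* Put $z=z^\tau$. Since $z^{\tau-1}$ is safe, (A.5) allows us to define
$$\gamma_{ik}=\sup_{0<|t|\le2/p}\frac{|x_i(z+te_k)-x_i(z)|}{|t|}.$$
We claim that
$$S:=\max_i\sum_k\gamma_{ik}^2\le C/\Delta.\tag{A.6}$$

Fix $k,t$, and write $\tilde x=x(z+te_k)$ and $y=\tilde x-x(z)$. Subtracting the two equations gives $y=K\bar Uy+tK_{\cdot k}b_k(\tilde x_k)$, where $\bar U$ is an averaged Jacobian of $a+Zb$. Lemma A.1 yields $\|\Lambda y\|^2\le C|t|^2/\Delta$. In particular, $S$ is finite.

Now expand instead at $x(z)$, and let $R$ correspond to the Jacobian there. This matrix does not depend on $k$ or $t$. We obtain
$$y=tR_{\cdot k}b_k(\tilde x_k)+R\eta,\qquad |\eta_j|\le C\lambda_j^2|y_j|^2.$$
By Cauchy–Schwarz,
$$|y_i|^2\le C|t|^2\|R_{ik}\|^2+C\|\Lambda y\|^2\sum_j\|R_{ij}\|^2\lambda_j^2|y_j|^2.$$
Dividing by $|t|^2$ and taking the supremum gives
$$\gamma_{ik}^2\le C\|R_{ik}\|^2+\frac C{p^2\Delta}\sum_j\|R_{ij}\|^2\lambda_j^2\gamma_{jk}^2.$$
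Sum over $k$ and use Lemma A.1. The result is $S\le C/\Delta+CS/(p\Delta)^2$, which proves (A.6).

*Step 4: Concentration.* Fix $i$. By (A.1) and part 2, $X_k=x_i(z^{k\wedge\tau})-x_i^0$ is a martingale. Its increments satisfy $|d_k|\le C/(p\Delta)$.

For fixed $k$ and $|t|\le2/p$, put $h_t(z)=x_i(z+te_k)-x_i(z)$. By (A.1) and (A.5), $h_t(z^{l\wedge\tau})$ is also a bounded martingale in $l$. On $\{\tau\ge k\}$, therefore,
$$|h_t(z^{k-1})|=\big|\mathbb E[h_t(z^\tau)\mid\mathcal F_{k-1}]\big|\le|t|\,\mathbb E[\gamma_{ik}\mid\mathcal F_{k-1}].$$
By continuity in $t$, the resulting bound holds almost surely for all such $t$ at once. Taking $t=\xi_k$ gives
$$\mathbb E[|d_k|^2\mid\mathcal F_{k-1}]\le\frac6p\,\mathbb E[\gamma_{ik}^2\mid\mathcal F_{k-1}].$$
Together with (A.6), this shows that, for $\delta=C/\sqrt{p\Delta}$ and every stopping time $T$,
$$|d_k|\le\delta,\qquad \mathbb E\Big[\sum_{k>T}|d_k|^2\Bigm|\mathcal F_T\Big]\le\delta^2.$$

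By Doob's inequality, the conditional probability that $X$ ever moves $2\delta$ from $X_T$ is at most $1/4$. When it first does so, it has moved at most $3\delta$. Iterating over these stopping times gives
$$\mathbb P\big(\max_k|X_k|\ge3j\delta\big)\le4^{-j},\qquad j=1,2,\dots\tag{A.7}$$
This proves part 3.

On $\mathcal E^c$, either some $z^k$ violates a bound of Lemma A.2, or $|x_i(z^\tau)-x_i^0|>r/2$ for some $i$. Lemma A.2, (A.7), and a union bound prove part 4. ∎

**Proof of Theorem 2.** *Step 1: Existence.* Apply Lemma A.3 with $a=b=g$, after enlarging $B$. This gives $r$, the event $\mathcal E$, the local solution $\hat u$, and its fourth-moment bound.

On $\mathcal E$, take $z=\xi$, $U=(I+Z)\operatorname{diag}(\mathrm dg_j(\hat u_j))$, and $R=(I-KU)^{-1}K$. Since $K$ is symmetric, $I-KU'$ is invertible, and (2.5) has the unique solution
$$\hat v=R'(I+Z)\nabla\psi(\hat u).\tag{A.8}$$
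Lemma A.1 gives $\|\Lambda\hat v\|\le C\sqrt{N/p}$. By Cauchy–Schwarz, $|\hat\theta|\le C/p$ on $\mathcal E$.

*Step 2: An enlarged system.* For $y=(y^{(1)},y^{(2)})\in\mathbb C^{2q}$, define
$$f_j(y)=\big(g_j(y^{(1)}),\ \nabla\psi_j(y^{(1)})+\mathrm dg_j(y^{(1)})'y^{(2)}\big).$$
Let $K$ act on each group of $q$ coordinates, and consider the system in $x=(y,\dot y)$:
$$y=K(I+Z)f(y),\qquad \dot y=K\{Zf(y)+(I+Z)\,\mathrm df(y)\dot y\}.\tag{A.9}$$
This has the form (A.4), with $x^0=(u,v,0,0)$. Its functions are bounded near $x^0$ by Assumption 2(2) and 2(4).

Its linearization at $x^0$ is block triangular with bounded off-diagonal blocks. The diagonal blocks are $I-KJ$ and $I-KJ'$. Their inverses are bounded, because $I-KJ'=(I-JK)'$ and $(I-JK)^{-1}=I+J(I-KJ)^{-1}K$.

Lemma A.3 therefore applies again, and we may take its radius smaller than $r$. From now on $\mathcal O$ and $\tau$ refer to this application, and $\mathcal E'$ denotes its event. Applying $\sum_jz_j\partial_j$ to the first equation of (A.9) gives the second, which is a uniquely solvable linear system on $\mathcal O$. Hence
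$$\dot y(z)=\sum_jz_j\,\partial_jy(z).\tag{A.10}$$

*Step 3: The corrected moment has a small gradient.* Write $y(z)=(u(z),v(z))$, and define
$$T(z)=\frac1N\sum_i(1+z_i)\psi_i(u_i(z)),\qquad F(z)=T(z)-\sum_kz_k\,\partial_kT(z).$$
Using $\partial_ku=R_{\cdot k}g_k(u_k)$ and the analogue of (A.8) at $z$, we get
$$N\partial_kT(z)=\chi_k(y_k(z)),\qquad \chi_k(y):=\psi_k(y^{(1)})+y^{(2)\prime}g_k(y^{(1)}).$$
It follows that $F(0)=\theta$, that $|F(z^{k\wedge\tau})|\le C/p$, and that $F(z^\tau)=\hat\theta$ on $\mathcal E\cap\mathcal E'$.

Differentiating $F$ and using (A.10),
$$\partial_kF=-\sum_jz_j\,\partial_j\partial_kT=-\frac1N\,\mathrm d\chi_k(y_k)\,\dot y_k.$$
Thus
$$|\partial_kF(z)|\le\frac CN|x_k(z)-x_k^0|.\tag{A.11}$$

*Step 4: Bias and fourth moment.* By (A.1), $F(z^{k\wedge\tau})$ is a martingale. In particular, $\mathbb EF(z^\tau)=\theta$ exactly. Integrating (A.11) along coordinate $k$, its increments satisfy
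$$|d_k|\le\frac CN|\xi_k|\,\zeta_k,\qquad \zeta_k:=|x_k(z^{(k-1)\wedge\tau})-x_k^0|+\frac1{p\Delta}.$$
Here $\zeta_k$ is $\mathcal F_{k-1}$-measurable and $\mathbb E\zeta_k^4\le C(p\Delta)^{-2}$. The martingale Rosenthal inequality (Burkholder, 1973) gives
$$\mathbb E|F(z^\tau)-\theta|^4\le C\,\mathbb E\Big(\sum_k\mathbb E[|d_k|^2\mid\mathcal F_{k-1}]\Big)^2+C\sum_k\mathbb E|d_k|^4\le C\rho^4\Big(1+\frac1{Np}\Big).$$

Finally, $(\hat\theta-\theta)\mathbf 1_{\mathcal E}$ and $F(z^\tau)-\theta$ are both bounded by $CN$. They agree except with probability $Ce^{-c\sqrt{p\Delta}}$. Since $\rho\ge1/N$ and $Np\ge1$, both conclusions follow for large $C_0$. ∎

## Appendix B. Proofs for Downstream Estimation

**Proof of Theorem 4.** Condition on a population satisfying Assumption 3(1). Let $e(\alpha)$ be the error of (2.6) before taking real parts. On $\mathcal E$, it is holomorphic in $\alpha$, by (A.8). By Cauchy's formula, the supremum of $|e|^2+\|\mathrm de\|^2$ over $\mathcal A$ is at most a constant times the integral of $|e|^2$ over the complex $1/B$-neighborhood of $\mathcal A$. Theorem 2 and Fubini's theorem give
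$$\mathbb E\Big[\sup_{\alpha\in\mathcal A}\big(|e(\alpha)|^2+\|\mathrm de(\alpha)\|^2\big)\mathbf 1_{\mathcal E}\Big]=O(\rho^2).\tag{B.1}$$

Since $\rho\le1/(p\Delta)\to0$, both GMM criteria converge uniformly to $\psi_0'\Sigma\psi_0$. Both estimators are therefore consistent, and they satisfy their first-order conditions with probability tending to one.

By (B.1), the gradient of the complete-data criterion at $\hat\alpha$ is $O_P(\rho)$. It vanishes at $\hat\alpha^{\rm CD}$. The second derivatives of $\bar\psi$ are bounded by Cauchy's estimates, so the Hessian between the two estimators is $2\Gamma'\Sigma\Gamma+o_P(1)$. Hence $\hat\alpha-\hat\alpha^{\rm CD}=O_P(\rho)$.

The last assertion follows from (B.1), the local Lipschitz continuity of $\psi_i$, and $N^{-1}\sum_i|\hat u_i-u_i|=o_P(1)$. ∎

**Proof of Theorem 5.** Apply Theorem 2 to each network, with event $\mathcal E_m$. All these events hold with probability tending to one. Put
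$$e_m=\{\hat t_m(\alpha_0)-t_m(\alpha_0)\}\mathbf 1_{\mathcal E_m},\qquad \tilde t_m=t_m(\alpha_0)+e_m.$$
Given the population, the mean of $e_m$ is at most $Ce^{-c\sqrt{p\Delta}}$ in norm. This is $o(\sigma/\sqrt M)$, since $\sigma/\sqrt M\ge c\rho\ge c/N$. Also $\mathbb E|e_m|^4\le CM^2\rho^4=O(\sigma^4)$.

By the law of total variance, the eigenvalues of $V_*=\operatorname{Var}(\tilde t_m)$ are therefore of exact order $\sigma^2$. Lyapunov's theorem and Chebyshev's inequality give
$$\sqrt M\,V_*^{-1/2}\hat\psi(\alpha_0)\to_d\mathcal N(0,I),\qquad \frac1M\sum_m\tilde t_m\tilde t_m'=V_*+o_P(\sigma^2).$$
The first-order condition and (B.1) yield
$$\hat\alpha-\alpha_0=-\{(\Gamma'\Sigma\Gamma)^{-1}\Gamma'\Sigma+o_P(1)\}\,\hat\psi(\alpha_0)=O_P(\sigma/\sqrt M).$$
Applying (B.1) to each network shows that
$$\frac1M\sum_m|\hat t_m(\hat\alpha)-\hat t_m(\alpha_0)|^2=O_P(\sigma^2/M).$$
Slutsky's theorem completes the proof. ∎

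**Proof of Theorem 6.** For the upper bound, estimate the averages of $\phi_i$, $\phi_i^2$, and $\phi_iY_i$ by Algorithm 1, and truncate the estimates to $[0,1]$. Each has mean squared error $O(\rho^2)$. Substitute them into the least-squares formula, truncating its variance denominator below at $1/100$. This formula is Lipschitz, so the risk is $O(N^{-1}+\rho^2)$.

For the lower bounds, we use the van Trees inequality (Gill and Levit, 1995). In a smooth scalar model with Fisher information at most $\mathcal I$, the Bayes risk is at least $1/(\mathcal I+\mathcal I_f)$. Here the prior has a continuously differentiable density $f$ vanishing at the endpoints, and $\mathcal I_f=\int f'^2/f$.

Take $f(x)=100\cos^2(50\pi x)$ on $[-0.01,0.01]$. We vary one coordinate of $\alpha$ around the center of $\mathcal A$ and fix the other. A dot denotes differentiation in that coordinate. For a fixed graph in $\mathcal G$, the information is $O(N)$, which gives the lower bound $c/N$. For the other bounds, we draw the graph from a distribution depending on $\alpha$.

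*Step 1: The random graph.* Put $s=1/p$ and $d=p\Delta$. Divide the population into networks of size $\Delta$, and divide each network into $d$ groups of size $s$. Assign $\bar y=5/12$ to half the networks and $\bar y=7/12$ to the others. Within a network, put
$$b=\frac{\bar y-\alpha_C}{\alpha_1},\qquad \kappa=\frac{d-1}d.$$
Thus $b\in[0.30,0.37]$ in the first half and $b\in[0.63,0.71]$ in the second.

Links are allowed only between different groups $G,H$ of the same network. For $i\in G$ and $j\in H$, let
$$P_{ij}=b/\kappa+U_{\{G,H\}}+V_{iH}+V_{jG},$$
where all the $U$ and $V$ variables are independent with density $f$. Given these variables, draw the links independently with probabilities $P_{ij}$. For $d\ge16$, the probabilities lie in $[1/4,4/5]$.

Each $\phi_i$ has mean $b$ and is a sum of $d-1$ independent terms in $[0,1/d]$, one for each other group. Hence $\operatorname{Var}(\phi_i)\le1/d$. By Hoeffding's inequality, all $|\phi_i-b|$ are at most $0.03$ except with probability $2Ne^{-cd}$. On that event, $A\in\mathcal G$.

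*Step 2: Splitting a change in link probabilities.* Call a group empty if it has no sampled member. This happens with probability $(1-p)^{1/p}\ge1/4$. With probability at least $1/2$, every network has at least $d/8$ empty groups and the total sample size is at most $4Np$. Condition on such a sample.

Suppose a network has $e$ empty groups, and its other groups contain $o$ unsampled individuals. Define
$$c_{GH}=\begin{cases}0&\text{if neither group is empty},\\[2pt] (d-1)/e&\text{if exactly one is empty},\\[2pt] \dfrac{(d-1)(s-o/e)}{(e-1)s}&\text{if both are empty}.\end{cases}$$
These numbers are bounded by an absolute constant. For allowed pairs, put $C_{ij}=c_{GH}(1-D_i)(1-D_j)$. Then $C_{ij}$ vanishes on observed pairs, and
$$\sum_jC_{ij}=\kappa\Delta\quad\text{whenever }D_i=0.\tag{B.2}$$
Because $c_{GH}D_iD_j=0$, we also have
$$1=C_{ij}+\big\{(1-c_{GH})+c_{GH}D_i+c_{GH}D_j\big\}.\tag{B.3}$$

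*Step 3: Fisher information.* Let $O$ denote the observed links and all outcomes. We construct a random variable $\mathsf S$ such that
$$\dot{\mathbb P}(O=\omega)=\mathbb E[\mathbf 1\{O=\omega\}\mathsf S]$$
for every $\omega$. The score of $O$ is then $\mathbb E[\mathsf S\mid O]$, so its information is at most $\mathbb E\mathsf S^2$.

Put $\pi_i=\alpha_C+\alpha_1\phi_i$ and $\eta_i=(Y_i-\pi_i)/\{\pi_i(1-\pi_i)\}$. Given $A$, the $\eta_i$ are independent, centered, and bounded. Differentiating the outcome probabilities contributes
$$\mathsf S_1=\sum_i(\dot\alpha_C+\dot\alpha_1\phi_i)\eta_i.$$

Each link probability has derivative $\dot b/\kappa$, which we split according to (B.3). The part in braces is equivalent to shifting $U_{\{G,H\}}$ at rate $(1-c_{GH})\dot b/\kappa$ and $V_{iH}$ at rate $c_{GH}D_i\dot b/\kappa$. Integration by parts turns it into a sum $\mathsf S_2$ of independent centered scores $-f'/f$ with bounded coefficients. There are $Np$ groups and at most $4Np$ sampled individuals. Therefore
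$$\mathbb E\mathsf S_2^2\le CNpd=CNp^2\Delta.$$

The part $C_{ij}$ concerns only unobserved links. Let $L(A)$ be the likelihood of $Y$ given $A$. For an unobserved pair, differentiating in $P_{ij}$ replaces $L(A)$, inside the expectation over $A$, by $L(A^{ij=1})-L(A^{ij=0})$. Each factor of $L$ is affine in $\pi_i$. With $h=\alpha_1/\Delta$, this gives the exact identity
$$L(A^{ij=1})-L(A^{ij=0})=L(A)\big\{h(\eta_i+\eta_j)+(1-2A_{ij})h^2\eta_i\eta_j\big\}.$$
By (B.2), this part contributes $\mathsf S_3+\mathsf S_4$, where
$$\mathsf S_3=\sum_{i:D_i=0}\alpha_1\dot b\,\eta_i,\qquad \mathsf S_4=\frac{h^2}\kappa\sum_{i<j}\dot b\,C_{ij}(1-2A_{ij})\eta_i\eta_j.$$
In these sums, $b$ takes the value for the relevant network. The terms of $\mathsf S_4$ are orthogonal, so $\mathbb E\mathsf S_4^2\le CN/\Delta^3$.

The definition of $b$ gives $\alpha_1\dot b=-\dot\alpha_C-\dot\alpha_1b$. Consequently,
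$$\mathsf S_1+\mathsf S_3=\sum_{i:D_i=1}(\dot\alpha_C+\dot\alpha_1\phi_i)\eta_i+\dot\alpha_1\sum_{i:D_i=0}(\phi_i-b)\eta_i.$$
Its second moment is at most $C(Np+\dot\alpha_1^2N/d)$. With $\mathsf S=\mathsf S_1+\dots+\mathsf S_4$, we conclude that
$$\mathbb E\mathsf S^2\le C\Big(Np^2\Delta+\dot\alpha_1^2\frac N{p\Delta}\Big).$$

*Step 4: Conclusion.* The van Trees inequality gives Bayes risk at least $c/(Np^2\Delta)$ for the intercept. For the slope, it gives at least $c/\{Np^2\Delta+N/(p\Delta)\}$. Removing the conditioning on the sample costs at most a factor of two.

Estimators may be projected onto $\mathcal A$, so their loss is bounded. Graphs outside $\mathcal G$ thus contribute at most $CNe^{-cp\Delta}$ to the Bayes risk. Both lower bounds are at least $c/N^2$, so this contribution is negligible under (3.1). ∎

## Appendix C. Verification of the Examples

**Proof of Proposition 3.** In Example 1, $(KJ)^q=(KJ')^q=0$. Both matrices are bounded as operators in the Euclidean and maximum norms. Finite Neumann series give Assumption 2(3) and 2(4). The triangular structure determines the solution of (2.4) uniquely.

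In Example 2, a Neumann series gives Assumption 2(3). The matrix $(I-\beta K)^{-1}K$ is nonnegative and has row sums $u_i$. Thus $|v_i|\le u_i\max_j|\nabla\psi_j(u_j)|$, which gives Assumption 2(4). Equation (2.4) is linear and is invertible on $\mathcal E$.

For Example 3, work within one network and put $\bar K=A_m/\Delta$. The degree and smoothness conditions are immediate. Write $\circ$ for the entrywise product. The equation $(I-KJ)(s,t)=(e,f)$ reads
$$s-\frac{\bar Ks}{\mu_1}+\frac{\bar K(\phi\circ t)}{2\mu_1^2}=e,\qquad t-\frac{2\mu_1\phi's}{N_m}\mathbf 1=f.$$
Eliminating $t$ gives
$$\Big(I-\frac{\bar K}{\mu_1}+\frac{\phi\phi'}{N_m}\Big)s=e-\frac{\bar K(\phi\circ f)}{2\mu_1^2}.$$
The symmetric matrix on the left has eigenvalues at least $\min\{1,1-\mu_2/\mu_1\}$. This proves Assumption 2(3). It also gives $\|v\|\le C\sqrt{N_m}$, so the equation for $v$ and Cauchy–Schwarz imply $|v_i|\le C\sqrt{N_m/\Delta}$. This proves Assumption 2(4) for dense networks.

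It remains to verify the selection rule. Put $\delta=\min\{\mu_1,\mu_1-\mu_2\}$, and consider the line $\operatorname{Re}\zeta=\mu_1-\delta/2$. Along this line, (A.2) holds uniformly for $\bar K$ with $J=H=I/\zeta$.

Apply Lemma A.2 with $H=I$ and a small enough $\varepsilon$. Outside its exceptional event, $s\xi$ is regular for all these $\zeta$ and all $s\in[0,1]$, because shrinking $\xi$ reduces both $\ell$ and $\|Q\|$. By Lemma A.1, $\bar K\operatorname{diag}(1+s\xi)$ has no eigenvalue on the line. By continuity in $s$, exactly one eigenvalue of $\bar K\operatorname{diag}(w)$, counted with multiplicity, lies to its right.

The local solution defines $\hat\mu=(\hat u_i^{(2)})^{1/2}$, which does not depend on $i$, and $\hat\phi=\hat u^{(1)}/\hat\mu$. Equation (2.4) says that
$$\bar K\operatorname{diag}(w)\hat\phi=\hat\mu\hat\phi,\qquad \sum_jw_j\hat\phi_j^2=N_m.$$
For small $r$, $\hat\mu$ lies to the right of the line. Also $N_m^{-1}\sum_j\phi_j\ge1/\|\phi\|_\infty$, so $\operatorname{Re}\sum_j\hat\phi_j>0$. The local solution is therefore the one selected. A union bound over networks completes the proof. ∎
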